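# Sharp Limits of the Frozen-Parameter Conjecture for LMS and Fixed Gain Methods with Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—The diffusion approximation of the LMS method, with or without momentum, rests on an invariance principle for the gradient noise along the solution of the associated ODE. L. Gerencsér, B. Cs. Csáji and S. Sabanis conjectured that it suffices to verify this principle at each fixed parameter value. We disprove the conjecture by a scalar, stationary and ergodic LMS example, and determine how much of it survives. For LMS, linear functionals of the limiting noise have at most twice the conjectured variance, the constant 2 is optimal, and the conjecture holds for strongly mixing signals. For nonlinear updates the mixing rate matters. Suppose that the noise is bounded with $s$ bounded derivatives, that its sums at fixed parameters obey the moment bounds of an i.i.d. sequence, and that the data are β-mixing at rate $n^{-a}$. In this class the conjecture holds if and only if $a>1/(4s+1)$. At or below this threshold, the worst-case finite-horizon error has exponent $s/(2s+1)+a/(1+a)$.**

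***Index Terms*—least mean square methods, stochastic approximation, momentum, weak convergence, mixing processes**

## I. Introduction

The least mean square (LMS) method of B. Widrow and M. E. Hoff [1] is the basic example of a fixed gain stochastic approximation scheme. For small gains the iterates of such a scheme follow an ODE, and their normalized deviation from it is close to a Gaussian diffusion. Results of this kind go back to R. Z. Khasminskii [2], and strong versions were recently proved by Y. Kifer [3]. Both assume that the data mix fast.

J. A. Bucklew, T. G. Kurtz and W. A. Sethares [4] assumed instead an invariance principle for the noise evaluated along the solution of the ODE. L. Gerencsér, B. Cs. Csáji and S. Sabanis [5] used this approach for LMS with momentum, carrying a comparison due to K. Yuan, B. Ying and A. H. Sayed [6] over to dependent signals. After their condition C3 they conjectured that it is enough to check Donsker's theorem with the parameter *frozen* at each fixed value.

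Other work controls the dependence directly. H. N. Chau, C. Kumar, M. Rásonyi and S. Sabanis [7] bound the error by a multiple of the square root of the gain, under conditional L-mixing and a forgetting condition that involves all parameter values at once. The recent limit theory for momentum by Y. Lee, J. Zummo and W. B. Wu [8] concerns i.i.d. data. K. Banman and coauthors [9] showed that oscillating data can destabilize momentum methods. We know of no earlier treatment of the conjecture.

This paper settles the conjecture, both without momentum and in the momentum scaling of [5]. It is false for LMS, even with i.i.d. regressors and white frozen noise. It can underestimate a variance by a factor of at most 2, which is sharp, and it is true under strong mixing at any rate (Theorems 1 and 2).

The conjecture also makes sense for general recursions. For bounded noise with $s$ bounded derivatives and i.i.d.-like frozen moment bounds, we find the exact polynomial β-mixing rate that it requires (Theorems 3 and 4). This rate is far from summable: the critical exponent is $1/5$ when $s=1$. The counterexamples have noise that is exactly i.i.d. at every fixed parameter.

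Several ingredients are borrowed. C. D. Hardin [10] and S. Csörgő [11] observed that a process need not be Brownian although all its linear projections are. The Gaussian process behind our LMS example is a time-irreversible operator fractional Brownian motion in the sense of G. Didier and V. Pipiras [12]. Rare long episodes are a classical source of counterexamples under mixing, see Yu. A. Davydov [13]. The positive results use Bernstein blocks, and the bias–variance balance of local polynomial estimation.

## II. Preliminaries

Let $(X_n)_{n\in\mathbb Z}$ take values in a Polish space. For $\theta\in\mathbb R^p$ put
$$H_n(\theta)=H(\theta,X_n)\in\mathbb R^p,\qquad h=\mathbb E H_n,\qquad g_n=H_n-h .$$
The following is assumed throughout.

**[C0]** The process $(X_n)$ is strictly stationary and ergodic. The function $h$ is infinitely differentiable and globally Lipschitz.

We study, with a non-random $\theta_{-1}=\theta_0$, the recursion
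$$\theta_{n+1}=\theta_n+\mu H_{n+1}(\theta_n)+\gamma(\theta_n-\theta_{n-1}). \tag{1}$$
A small parameter $\varepsilon$ describes two regimes.

- *Plain:* $\gamma=0$ and $\mu=\varepsilon$. Put $K(t)=K_\varepsilon(j)=1$.
- *Momentum,* as in [5]: $\gamma=1-\varepsilon$ and $\mu=c\varepsilon^2$, with $c>0$ fixed. Put $K(t)=c(1-e^{-t})$ and $K_\varepsilon(j)=c(1-\gamma^j)$.

In both regimes, summing (1) gives
$$\theta_n=\theta_0+\varepsilon\sum_{k=0}^{n-1}K_\varepsilon(n-k)H_{k+1}(\theta_k). \tag{2}$$
The mean path is the smooth solution of
$$\bar\theta_t=\theta_0+\int_0^tK(t-u)h(\bar\theta_u)\,du .$$
Thus $\bar\theta'=h(\bar\theta)$ in the plain regime, while $\bar\theta''+\bar\theta'=c\,h(\bar\theta)$ and $\bar\theta'_0=0$ with momentum.

Fix $T>0$. Weak convergence, written $\Rightarrow$, refers to $D[0,T]$ and $\varepsilon\to0$. A family is *C-tight* if it is tight and its limit points are continuous. Constants $C$ do not depend on $\varepsilon$. Define
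$$\zeta_k=g_{k+1}(\bar\theta_{\varepsilon k}),\qquad L_t(\varepsilon)=\sqrt\varepsilon\sum_{k=0}^{[t/\varepsilon]-1}\zeta_k .$$
The frozen and the moving invariance principles are the following.

**[CF]** For every fixed $\theta$, the process $\sqrt\varepsilon\sum_{k=1}^{[t/\varepsilon]}g_k(\theta)$ converges weakly to a centered Brownian motion with covariance matrix $S(\theta)$.

**[CM]** $L(\varepsilon)$ converges weakly to a continuous centered Gaussian process with independent increments and local covariances $S(\bar\theta_t)$.

For LMS, [CM] is condition C3 of [5] in the plain regime. In the momentum regime it is equivalent to their C3′, whose limit process is $c(L,L)$. The conjecture states that [CF] implies [CM].

To connect the noise with the algorithm, put
$$\tilde\theta_n=\theta_n-\bar\theta_{\varepsilon n},\qquad V_t(\varepsilon)=\varepsilon^{-1/2}\tilde\theta_{[t/\varepsilon]},\qquad \mathcal E(\varepsilon)=\max_{n\le T/\varepsilon}|\tilde\theta_n|,$$
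$$M_n=\varepsilon\sum_{k<n}K_\varepsilon(n-k)\zeta_k .$$

**Lemma 1.** *(a) If $H_n$ is Lipschitz in $\theta$ with a non-random constant, then*
$$\max_{n\le T/\varepsilon}|M_n|\le C(\mathcal E(\varepsilon)+\varepsilon),\qquad \mathcal E(\varepsilon)\le C\Big(\sqrt\varepsilon\sup_{t\le T}|L_t(\varepsilon)|+\varepsilon\Big).$$

*(b) Let $H_n(\theta)=x_n(y_n-x_n^{\mathrm T}\theta)$ with bounded $x_n$, and let $R=\mathbb E x_nx_n^{\mathrm T}$. If $L(\varepsilon)\Rightarrow L$ along a sequence and $L$ is continuous, then along that sequence $V(\varepsilon)\Rightarrow Z$, where*
$$Z_t=\int_0^tK(t-u)\,(dL_u-RZ_u\,du). \tag{3}$$

The proof is in Appendix A. Integrals of functions of bounded variation against continuous processes are Riemann–Stieltjes integrals. Under [CM], equation (3) describes the diffusion limits of [5].

## III. The LMS Method

In this section $X_n=(x_n,y_n)$ is square integrable, $H_n(\theta)=x_n(y_n-x_n^{\mathrm T}\theta)$, and $R$ is nonsingular. Let $\theta^*$ be the zero of $h$. Then
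$$g_n(\theta^*+\delta)=\eta_n-\xi_n\delta,\qquad \eta_n=x_n(y_n-x_n^{\mathrm T}\theta^*),\qquad \xi_n=x_nx_n^{\mathrm T}-R .$$

Assume [CF], and let $W(\varepsilon)=(B(\varepsilon),A(\varepsilon))$ be the normalized partial sum process of $(\eta_n,\xi_n)$. Each of its coordinates is a linear combination of frozen processes, so $W(\varepsilon)$ is C-tight.

Any limit point $W=(B,A)$ is centered and square integrable, with stationary increments. For every $\delta$, the process $B-A\delta$ is a Brownian motion with covariance $S(\theta^*+\delta)$. In particular, $S$ is a polynomial. Summation by parts shows that $L(\varepsilon)$ is C-tight, and that its limit points have the form
$$L_t=\int_0^t(dB_u-dA_u\,\delta_u),\qquad \delta_u=\bar\theta_u-\theta^* . \tag{4}$$

The increments of $W$ may be correlated, but the symmetry of $A$ restricts these correlations.

**Lemma 2.** *Let $W_0,\dots,W_{N-1}$ be the increments of $W$ on an equidistant grid, written as column vectors. Put $\Gamma(k-l)=\mathbb E W_kW_l^{\mathrm T}$. Then $\Gamma(k)+\Gamma(-k)=0$ for $k\ne0$.*

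The proof is in Appendix B.

**Theorem 1.** *Consider LMS in either regime, and assume [CF].*

*(a) Every limit point $L$ of $L(\varepsilon)$ satisfies, for all $f:[0,T]\to\mathbb R^p$ of bounded variation,*
$$\mathbb E\Big(\int_0^Tf^{\mathrm T}dL\Big)^2\le 2\int_0^Tf(t)^{\mathrm T}S(\bar\theta_t)f(t)\,dt . \tag{5}$$
*If $x_n$ is bounded, every limit point $Z$ of $V(\varepsilon)$ satisfies $\mathbb E Z_tZ_t^{\mathrm T}\preceq2P_t$, where $P_t$ is the covariance predicted by [CM].*

*(b) If $(X_n)$ is strongly mixing, at any rate, then [CM] holds.*

*Proof.* (a) Let $t_k=kT/N$. Let $F_k$ be the vector representing the linear form $(B,A)\mapsto f(t_k)^{\mathrm T}(B-A\delta_{t_k})$. By Lemma 2,
$$\mathbb E\Big(\sum_kF_k^{\mathrm T}W_k\Big)^2+\mathbb E\Big(\sum_kF_k^{\mathrm T}W_{N-1-k}\Big)^2=2\sum_kF_k^{\mathrm T}\Gamma(0)F_k .$$
The right side equals $(2T/N)\sum_kf(t_k)^{\mathrm T}S(\bar\theta_{t_k})f(t_k)$. By (4), $\sum_kF_k^{\mathrm T}W_k\to\int f^{\mathrm T}dL$ almost surely as $N\to\infty$. Fatou's lemma gives (5).

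The solution of (3) is $Z_t=\int_0^tQ(t-u)\,dL_u$ with a smooth, non-random matrix function $Q$. Hence the second claim follows from (5) and Lemma 1(b).

(b) By strong mixing, increments of $W$ over separated intervals are independent. By continuity, so are increments over adjacent intervals. Thus $W$ is a centered Brownian motion. The process (4) is then Gaussian with independent increments and local covariances $S(\bar\theta_t)$, whichever limit point $W$ was chosen. □

**The counterexample.** Let $p=1$, and let $(\sigma_n)$ be independent symmetric signs. Put $d_j=2/(\pi j)$ for odd $j$, and $d_j=0$ for even $j$. Convolution with $(d_j)$ is the discrete Hilbert transform $\mathcal H$. Its transfer function is $-i\,\mathrm{sgn}\,\omega$, so it is unitary and antisymmetric on $\ell^2(\mathbb Z)$. Define
$$x_n=\sqrt{1+\sigma_n/2},\qquad y_n=\frac1{x_n}\sum_jd_j\sigma_{n-j}. \tag{6}$$
This process is a stationary function of an i.i.d. sequence, hence ergodic. We have $R=1$, $\theta^*=0$ and
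$$g_n(\theta)=(\mathcal H\sigma)_n-\theta\sigma_n/2 .$$
For real $b$ we have $(\mathcal H-b)(\mathcal H-b)^*=1+b^2$. So the frozen noise is white for every $\theta$, with variance $S(\theta)=1+\theta^2/4$.

**Theorem 2.** *The signals (6) satisfy [CF]. In either regime $L(\varepsilon)$ converges weakly to a continuous centered Gaussian process $L$. With $b_t=\bar\theta_t/2$ and $f$ of bounded variation,*
$$\mathbb E\Big(\int_0^T f\,dL\Big)^2=\int_0^Tf(t)^2S(\bar\theta_t)\,dt+\frac1\pi\int_0^T\!\!\int_0^Tf(t)f(u)\frac{b_t-b_u}{t-u}\,dt\,du . \tag{7}$$

*(a) If $\theta_0\ne0$, then [CM] fails, and the weak limit of $V(\varepsilon)$ is not the diffusion predicted by [CM].*

*(b) In the plain regime, suitable choices of $\theta_0,T,f$ bring the ratio of (7) to its first term arbitrarily close to $2$. Other choices bring it arbitrarily close to $0$.*

*Proof.* Let $f$ be a left-continuous step function. Put $f_k=\sqrt\varepsilon f(\varepsilon k+\varepsilon)$ for $0\le k<[T/\varepsilon]$, and $f_k=0$ otherwise. Then
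$$\sum_kf_k\zeta_k=\sum_lw_l\sigma_{l+1},\qquad w_l=\sum_kd_{k-l}f_k-b_{\varepsilon l}f_l .$$
Here $\max_l|w_l|=O(\sqrt\varepsilon\log(1/\varepsilon))$. Unitarity and antisymmetry give
$$\sum_lw_l^2=\sum_kf_k^2(1+b_{\varepsilon k}^2)+\sum_{k,l}d_{k-l}f_kf_l(b_{\varepsilon k}-b_{\varepsilon l}).$$
These are Riemann sums for the right side of (7), since half of the differences $k-l$ are odd. By Lindeberg's theorem, the finite-dimensional distributions converge to Gaussian ones satisfying (7).

Also $\sum w_l^2\le C\sum f_k^2$. By Khintchine's inequality, an increment of $L(\varepsilon)$ over $n$ steps has fourth moment at most $C(\varepsilon n)^2$. This gives C-tightness. Formula (7) extends to all $f$ of bounded variation, because almost surely convergent Gaussian Riemann–Stieltjes sums converge in $L^2$. The same computation with constant $b$ proves [CF].

(a) In both regimes $b$ is strictly monotone on some interval $[0,t_1]$. For the indicator $f$ of this interval, the double integral in (7) is nonzero. So [CM] fails.

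By Lemma 1(b), $V(\varepsilon)\Rightarrow Z$. The process $Z$ determines $L$, through $L=Z+\int Z$ in the plain regime and $cL=Z'+Z+c\int Z$ with momentum. Hence $Z$ does not have the predicted law.

(b) We use the familiar near-extremals of Hilbert's inequality. Take $t_0=N^2$, $T=2t_0$ and $\theta_0=\pm2e^{t_0}$, so that $b_t=\pm e^{t_0-t}$. For $N\le r\le N^2$ put
$$f(t_0+r)=r^{-1/2},\qquad f(t_0-r)=e^{-r}r^{-1/2},$$
and let $f=0$ elsewhere. The first term of (7) is $2\log N+o(1)$.

The integrand of the second term has the constant sign $\mp$. Keeping only pairs on opposite sides of $t_0$, the absolute value of that term is at least
$$\frac2\pi\iint_{[N,N^2]^2}\frac{1-e^{-r-r'}}{\sqrt{rr'}\,(r+r')}\,dr\,dr'=(2+o(1))\log N .$$
For the last equality, substitute $r=Ne^x$, $r'=Ne^{x'}$ and use $\int_{\mathbb R}(2\cosh(z/2))^{-1}dz=\pi$. The ratio lies in $[0,2]$ by (5). It therefore tends to $0$ for the upper sign and to $2$ for the lower sign. □

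## IV. Smooth Nonlinear Updates

Theorem 1 uses the fact that an affine update is determined by finitely many frozen values. For nonlinear updates, the answer depends on a balance between smoothness and mixing.

Fix an integer $s\ge1$ and $0<a<1$. Let $\beta(n)$ be the coefficient of absolute regularity between $\sigma(X_k:k\le0)$ and $\sigma(X_k:k\ge n)$.

**[C1]** The function $g_n$ is $s$ times continuously differentiable. It is bounded, together with these derivatives, by a non-random constant.

**[C2]** For each $r\ge2$ there is $C_r$ such that $\|\sum_{k=1}^ng_k(\theta)\|_r\le C_r\sqrt n$ for all $n$ and $\theta$.

**[C3]** $\beta(n)\le Cn^{-a}$.

Condition [C2] concerns frozen parameters only. Under [C1], it holds whenever each frozen sequence is i.i.d. or a martingale difference sequence. Put
$$\kappa=\frac{s}{2s+1}+\frac{a}{1+a}.$$
A direct calculation shows that
$$a>\frac1{4s+1}\iff\kappa>\frac12\iff\frac{1-a}{1+a}<\frac{2s}{2s+1}. \tag{8}$$

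**Theorem 3.** *Assume [C1]–[C3], in either regime.*

*(a) If $a>1/(4s+1)$, then [CF] implies [CM].*

*(b) If $a\le1/(4s+1)$, then $\mathcal E(\varepsilon)=O_P(\varepsilon^{\kappa-\nu})$ for every $\nu>0$.*

**Theorem 4.** *Let $0<a\le1/(4s+1)$. Fix a regime, a function $h$ as in [C0], and $\theta_0$ with $h(\theta_0)\neq0$. There is a noise field $(g_n)$, satisfying [C0]–[C3] and [CF], with the following properties.*

*(a) For every $\theta$, the first coordinates of the $g_n(\theta)$ are i.i.d. and uniform on $[-1,1]$. The other coordinates vanish.*

*(b) No subsequence of $L(2^{-i})$ has a continuous weak limit. In particular, [CM] fails.*

*(c) For some $c_0>0$ and all small $\varepsilon=2^{-i}$, we have $\mathbb P(\mathcal E(\varepsilon)\ge c_0\varepsilon^\kappa)\ge c_0$.*

For $a<1/(4s+1)$, part (c) shows that the normalized error $V(\varepsilon)$ is not even tight.

The proofs are in Appendices C and D. We now construct the noise of Theorem 4. During rare episodes it carries a weak wave that travels at the speed of the mean path. A frozen parameter meets each crest of the wave once, while the moving parameter keeps meeting the same ones.

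**A displacement preserving the normal law.** Let $\Phi$ be the standard normal distribution function. Fix a smooth $\psi\ge0$, not identically zero and supported in $[-1,1]$, with $|\psi'|\le\Phi'/2$. For $|z|\le1$, the function $\Phi_z=\Phi-z\psi$ is a distribution function with positive density. Put
$$D(z,x)=\Phi_z^{-1}(\Phi(x))-x .$$
This function is smooth and nondecreasing in $z$. It vanishes if $z=0$ or $|x|\ge1$. Hence it is bounded, as is each of its derivatives.

If $G$ is standard normal, then $G+D(z,G)$ has distribution function $\Phi_z$. For an independent symmetric sign $Y$, it follows that
$$\mathbb E D(z,G)=z\int\psi,\qquad G+D(zY,G)\sim\mathcal N(0,1). \tag{9}$$

**A clock.** Since $h(\theta_0)\ne0$, some coordinate of $\bar\theta_t$ has nonzero derivative on a closed interval $J\subset(0,T)$ of positive length. Choose a smooth $\tau:\mathbb R^p\to\mathbb R$, bounded together with each derivative, such that $\tau(\bar\theta_t)=t$ on $J$. Fix also a smooth $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$.

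**Episodes.** For $i\ge i_0$ put
$$\varepsilon_i=2^{-i},\qquad m_i=\big\lceil\varepsilon_i^{-2s/(2s+1)}\big\rceil,\qquad \ell_i=m_i\big\lfloor\varepsilon_i^{-1/(1+a)}/m_i\big\rfloor .$$
Since $a<1/(2s)$, we have $\ell_i\sim\varepsilon_i^{-1/(1+a)}$. Take $i_0$ so large that $6\le m_i\le\ell_i$ for all $i\ge i_0$, and $\sum_i\varepsilon_i\ell_i\le1/2$.

Independently for each $n\in\mathbb Z$, time $n$ makes a proposal of type $i$ with probability $\varepsilon_i$, and no proposal with the remaining probability. A proposal of type $i$ *covers* the interval $[n,n+\ell_i)$. It becomes an *episode* if no earlier proposal covers $n$. Episodes are therefore disjoint.

Attach to each $n$ standard normal variables $(w_{n,k})_{k\ge0}$ and symmetric signs $(Y_{n,l})_{l\in\mathbb Z}$. All of these are independent of each other and of the proposals.

**The noise.** If $k$ lies in no episode, put $\tilde w_k(\theta)=w_{k,0}$. Otherwise let $k$ lie in an episode of type $i$ starting at $n$, and drop the index $i$. Write
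$$k=n+jm+d,\quad 0\le d<m,\qquad\qquad \frac{\tau(\theta)}{\varepsilon m}=l+u,\quad l\in\mathbb Z,\ 0\le u<1 .$$
With $G_{n,j}=m^{-1/2}\sum_{d'=0}^{m-1}w_{n,jm+d'}$, define
$$\tilde w_k(\theta)=w_{n,k-n}+m^{-1/2}D\big(\chi(u)Y_{n,l-j},\,G_{n,j}\big). \tag{10}$$
The first coordinate of $g_k(\theta)$ is $2\Phi(\tilde w_k(\theta))-1$, and the others are zero. Finally, $X_k$ is the function $g_k$ itself, and $H_k=h+g_k$.

## V. Conclusions

Donsker's theorem at frozen parameters cannot replace condition C3 of [5]. For LMS it gives tightness and an upper bound on variances that loses a sharp factor of 2, and strong mixing restores the full conclusion. For smooth nonlinear updates with uniform frozen moment bounds, the conjecture holds exactly above the mixing exponent $1/(4s+1)$.

The theorems of [5] assume C3 or C3′, so our examples do not contradict them. Our results concern finite horizons and the motion toward equilibrium. The lower bound in Theorem 4 holds along dyadic gains, and we have not determined whether the factor $\varepsilon^{-\nu}$ in Theorem 3(b) can be removed.

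## Appendix A: Proof of Lemma 1

*Proof.* (a) We have $K_\varepsilon(j)=K(\varepsilon j)+O(\varepsilon)$. So $\bar\theta_{\varepsilon n}$ satisfies (2), with $h$ in place of $H_{k+1}$, up to an error $O(\varepsilon)$. Subtracting gives
$$\tilde\theta_n=M_n+\varepsilon\sum_{k<n}K_\varepsilon(n-k)\big[H_{k+1}(\theta_k)-H_{k+1}(\bar\theta_{\varepsilon k})\big]+O(\varepsilon). \tag{11}$$
The middle term has norm at most $C\varepsilon\sum_{k<n}|\tilde\theta_k|$. This proves the first inequality. By Gronwall's lemma, it also gives $\mathcal E\le C(\max|M_n|+\varepsilon)$.

The second inequality now follows by summation by parts:
$$\varepsilon^{-1/2}M_{[t/\varepsilon]}=K(0)L_t(\varepsilon)+\int_0^tK'(t-u)L_u(\varepsilon)\,du+O\big(\varepsilon\sup|L(\varepsilon)|\big). \tag{12}$$

(b) By part (a), $\sup|V(\varepsilon)|$ is tight. Divide (11) by $\sqrt\varepsilon$. The first term converges by (12). The bracket equals $-x_{k+1}x_{k+1}^{\mathrm T}\tilde\theta_k$, so the second term changes by at most $C\varepsilon\sup|V(\varepsilon)|$ per step. Hence $V(\varepsilon)$ is C-tight.

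The ergodic theorem gives $\max_{n\le T/\varepsilon}|\varepsilon\sum_{k\le n}(x_kx_k^{\mathrm T}-R)|\to0$. Approximating $V(\varepsilon)$ and $K$ uniformly by step functions, we may therefore replace $x_{k+1}x_{k+1}^{\mathrm T}$ by $R$. Every joint limit point of $(L(\varepsilon),V(\varepsilon))$ thus satisfies (3). That equation has a unique solution by Gronwall's lemma. □

## Appendix B: Proof of Lemma 2

*Proof.* Write $W_k=(B_k,A_k)$ and let $k>0$. Since $B-A\delta$ is a Brownian motion,
$$\mathbb E(B_k-A_k\delta)(B_0-A_0\delta)^{\mathrm T}=0\quad\text{for all }\delta .$$
Comparing coefficients of $\delta$, with superscripts denoting coordinates, we obtain
$$\mathbb E B_k^{u}B_0^{v}=0,\qquad \mathbb E B_k^{u}A_0^{vj}=-\mathbb E A_k^{uj}B_0^{v},\qquad \mathbb E A_k^{ui}A_0^{vj}=-\mathbb E A_k^{uj}A_0^{vi}.$$

For fixed $v$, the array $U_{uij}=\mathbb E A_k^{ui}A_0^{vj}$ is symmetric in its first two indices and antisymmetric in its last two. It vanishes by the standard braid identity
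$$U_{uij}=U_{iuj}=-U_{iju}=-U_{jiu}=U_{jui}=U_{uji}=-U_{uij}.$$

The array $E_{uvj}=\mathbb E B_k^uA_0^{vj}$ is symmetric in $(v,j)$. By the second relation it is also symmetric in $(u,j)$, so it is fully symmetric. Hence $\mathbb E A_k^{vj}B_0^u=-E_{vuj}=-E_{uvj}$.

Thus $\Gamma(k)$ is antisymmetric. Since $\Gamma(-k)=\Gamma(k)^{\mathrm T}$, the claim follows. □

## Appendix C: Proof of Theorem 3

We use two standard facts, see [14].

- *Davydov's inequality.* Real variables measurable with respect to stretches of $(X_n)$ at distance $d$ satisfy $|\mathrm{Cov}(U,U')|\le C\beta(d)^{1-2/r}\|U\|_r\|U'\|_r$ for $r>2$.
- *Berbee's coupling.* Any $N$ stretches, successively at distance at least $d$, can be coupled with mutually independent copies so that all agree with probability at least $1-N\beta(d)$.

*Proof.* Put $m=\lceil\varepsilon^{-2s/(2s+1)}\rceil$. For an integer interval $I\subset[0,(T+1)/\varepsilon]$, put $\Sigma(I)=\sum_{k\in I}\zeta_k$.

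**Step 1: freezing on short intervals.** Let $|I|=n\le m$, $t_0=\varepsilon\min I$ and $t\in[t_0,t_0+\varepsilon n]$. We claim that
$$\Big\|\Sigma(I)-\sum_{k\in I}g_{k+1}(\bar\theta_t)\Big\|_r\le C_r\,\frac n{\sqrt m}. \tag{13}$$

By [C1], the function $u\mapsto g_{k+1}(\bar\theta_u)$ has a uniformly bounded $s$-th derivative. Interpolate it at the nodes $t_j=t_0+j\varepsilon m/s$, $0\le j<s$. On $[t_0,t_0+\varepsilon m]$ this gives
$$g_{k+1}(\bar\theta_u)=\sum_jP_j\Big(\frac{u-t_0}{\varepsilon m}\Big)g_{k+1}(\bar\theta_{t_j})+O((\varepsilon m)^s),$$
with fixed Lagrange polynomials $P_j$. Since $(\varepsilon m)^s=O(m^{-1/2})$, the remainders contribute $O(n/\sqrt m)$ to (13).

Subtract the expansion at $u=t$ from the one at $u=\varepsilon k$. The resulting weight of $g_{k+1}(\bar\theta_{t_j})$ has supremum and total variation $O(n/m)$ over $k\in I$. Summation by parts and [C2] bound its contribution by $C_r(n/m)\sqrt n\le C_rn/\sqrt m$. This proves (13).

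**Step 2: moments.** By (13) and [C2], $\|\Sigma(I)\|_r\le C_r\sqrt{|I|}$ when $|I|\le m$. Cutting longer intervals into pieces of length $m$ gives
$$\|\Sigma(I)\|_r\le C_r\big(\sqrt{|I|}+|I|/\sqrt m\big). \tag{14}$$
There are $O(\varepsilon^{-2})$ intervals in all, so
$$\Big\|\max_{|I|\le n}|\Sigma(I)|\Big\|_r\le C_r\,\varepsilon^{-2/r}\big(\sqrt n+n/\sqrt m\big). \tag{15}$$

Fix $0<a'<a$. Let $I,I'$ have lengths at most $n\le m$ and distance $d\ge1$. Davydov's inequality with large $r$ gives
$$|\mathrm{Cov}(\Sigma(I),\Sigma(I'))|\le Cnd^{-a'}. \tag{16}$$
Cutting an arbitrary $I$ into pieces of length $m$ and summing their covariances, we get
$$\mathbb E|\Sigma(I)|^2\le C|I|\big(1+|I|^{1-a'}/m\big). \tag{17}$$

**Step 3: proof of (b).** For small $\nu>0$, let $\ell=\lceil\varepsilon^{-\nu-1/(1+a)}\rceil$. Then
$$\beta(\ell)/(\varepsilon\ell)\to0. \tag{18}$$
Cut time into blocks of length $\ell$. By (18) and Berbee's coupling, we may treat the even blocks as independent, and likewise the odd blocks.

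Apply Kolmogorov's inequality with (17) at block endpoints, and (15) inside blocks. This shows that $\sqrt\varepsilon\sup|L(\varepsilon)|$ is
$$O_P\Big(\sqrt\varepsilon+\sqrt{\varepsilon\ell^{1-a'}/m}+\varepsilon^{1-2/r}\big(\sqrt\ell+\ell/\sqrt m\big)\Big).$$
As $\nu\to0$, $a'\to a$ and $r\to\infty$, the exponents of $\varepsilon$ in the four terms tend to
$$\frac12,\qquad \kappa,\qquad \frac12+\frac a{2(1+a)},\qquad \kappa .$$
Since $\kappa\le1/2$, Lemma 1(a) proves (b).

**Step 4: proof of (a), reduction to independent blocks.** By (8), we can choose $\varrho$ with
$$\frac{1-a}{1+a}<\varrho<\min\Big\{\frac{2s}{2s+1},\frac1{1+a}\Big\}.$$
Put $n=\lceil\varepsilon^{-\varrho}\rceil$, so that $n/m\to0$. Keep $\ell$ as in Step 3, and let $\ell'\sim\varepsilon^{-2\nu-1/(1+a)}$ be a multiple of $n$. Take $\nu$ and $a-a'$ so small that
$$(\ell')^{1-a'}/n\to0,\qquad 2\nu<\min\{\kappa-1/2,\ a/(1+a)\}.$$
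Then, for some $\nu_0>0$,
$$\sqrt\varepsilon\big(\sqrt{\ell'}+\ell'/\sqrt m\big)=O(\varepsilon^{\nu_0}). \tag{19}$$

Cut time into alternating big blocks of length $\ell'$ and gaps of length $\ell$. By (15) and (19) with large $r$, the oscillation of $L(\varepsilon)$ inside blocks and gaps tends to zero uniformly, in probability.

By (18), the big blocks may be replaced by independent copies, and separately so may the gaps. By (17), the gaps contribute total variance $O(\ell/\ell')\to0$ to $L(\varepsilon)$. They are therefore negligible by Kolmogorov's inequality. By (14) and (19) with large $r$, the big blocks satisfy Lyapunov's condition.

**Step 5: the covariance.** Cut a big block into pieces of length $n$. By (16), the covariances of non-adjacent pieces sum to
$$O\big(\ell'\,(\ell')^{1-a'}/n\big)=o(\ell').$$

For two adjacent pieces, split off the $d=\lceil\sqrt n\rceil$ terms of one piece nearest to the other. The Cauchy–Schwarz inequality and (16) bound their covariance by $C(\sqrt{nd}+nd^{-a'})=o(n)$. So adjacent pairs also contribute $o(\ell')$.

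Put $S_n(\theta)=n^{-1}\mathrm{Cov}\big(\sum_{k=1}^ng_k(\theta)\big)$. By (13), a piece $I$ has covariance $nS_n(\bar\theta_t)+o(n)$, uniformly over $t$ in its time interval. Averaging over $t$ gives
$$\varepsilon\,\mathrm{Cov}\,\Sigma(I)=\int_{\varepsilon\min I}^{\varepsilon\min I+\varepsilon n}S_n(\bar\theta_t)\,dt+o(\varepsilon n).$$

By [C2], the functions $S_n$ are uniformly bounded. By [CF] and the uniform integrability supplied by [C2], they converge pointwise to $S$. The gaps occupy a vanishing fraction of time. By dominated convergence, the normalized covariances of the big blocks up to time $t$ therefore sum to $\int_0^tS(\bar\theta_u)\,du+o(1)$.

Lyapunov's condition and this convergence are the hypotheses of the functional central limit theorem for independent triangular arrays, a special case of [15, Ch. 7, Thm. 1.4]. That theorem yields [CM]. □

## Appendix D: Proof of Theorem 4

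*Proof.* Constants $c_1,c_2,\dots$ are positive and do not depend on $i$. The process $(X_k)$ is a stationary function of an i.i.d. sequence, so it is ergodic.

**Step 1: the frozen law.** Fix $\theta$ and condition on all proposals. In block $j$ of an episode, the normalized sum $G_{n,j}$ is independent of the residuals $w_{n,jm+d}-m^{-1/2}G_{n,j}$.

Formula (10) keeps these residuals and replaces $G_{n,j}$ by $G_{n,j}+D(\chi(u)Y_{n,l-j},G_{n,j})$, which is standard normal by (9). Since $l$ is fixed, different blocks use different signs. Hence the $\tilde w_k(\theta)$ are i.i.d. standard normal. This proves (a), and with it [CF] and [C2].

**Step 2: smoothness.** The function (10) is smooth in $\theta$, because $\chi$ vanishes near $0$ and $1$, and $D(0,\cdot)=0$. Its derivatives of order $1\le j\le s$ are bounded by
$$Cm^{-1/2}(\varepsilon m)^{-j}\le Cm^{-1/2}(\varepsilon m)^{-s}\le C,$$
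uniformly in the type $i$. As $\Phi$ has bounded derivatives, [C1] holds.

**Step 3: mixing.** Each $X_k$ depends only on the variables attached to times up to $k$. Replace all variables attached to times $\le0$ by independent copies. The new process has the same law and is independent of the original $(X_k)_{k\le0}$.

The two processes agree at all times $\ge n$ unless one of the following occurs.

1. In either copy, a proposal made at a time $\le0$ covers a time greater than $n/2$.
2. A proposal made in $[1,n/2]$ covers a time $\ge n$.

Indeed, outside these events any proposal covering a time $\ge n$ is made after $n/2$. Whether it becomes an episode then depends only on proposals made at positive times.

For each event, a proposal of type $i$ needs $\ell_i>n/2$ and has at most $\ell_i$ possible starting points. Since $\varepsilon_i\ell_i\le\ell_i^{-a}$ and $\ell_i$ grows geometrically,
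$$\beta(n)\le3\sum_{i:\,\ell_i>n/2}\varepsilon_i\ell_i\le Cn^{-a}.$$
This proves [C3].

**Step 4: one episode along the mean path.** Run the algorithm with $\varepsilon=\varepsilon_i$ for large $i$, and drop the index $i$. Call $n$ *admissible* if $\varepsilon(k-1)\in J$ for all $k\in[n,n+\ell)$. Since $\varepsilon\ell\to0$, there are between $c_1/\varepsilon$ and $T/\varepsilon$ admissible times.

Consider an episode of type $i$ starting at an admissible $n$. For $k=n+jm+d$ and $\theta=\bar\theta_{\varepsilon(k-1)}$, we have $\tau(\theta)/(\varepsilon m)=(k-1)/m$. Therefore
$$l-j=\lfloor(n-1+d)/m\rfloor .$$
This takes at most two values over the whole episode. So the terms $g_k(\bar\theta_{\varepsilon(k-1)})$ of the episode involve *at most two signs*. Moreover, $u$ runs through all multiples of $1/m$ in $[0,1)$ in each block. Hence $\chi(u)=1$ for at least $\ell/3$ of the terms.

Let $\Delta_k$ be the increase of the first coordinate of the $k$-th term when its sign changes from $-1$ to $+1$. Monotonicity and boundedness of $D$ give
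$$0\le\Delta_k\le Cm^{-1/2}.$$
If $\chi(u)=1$, the mean value theorem gives, for any fixed $q>0$,
$$\Delta_k\ge c(q)\,m^{-1/2}\big[D(1,G_{n,j})-D(-1,G_{n,j})\big]\,\mathbf 1\{|w_{n,k-n}|\le q\},$$
with $c(q)>0$. The bracket is bounded, and its mean is $2\int\psi>0$ by (9). Taking $q$ large, we get $\mathbb E\Delta_k\ge c_2m^{-1/2}$.

The sum $\Lambda_n=\sum_k\Delta_k$ is a function of $(w_{n,k})_{k\ge0}$ alone, so it is defined whether or not an episode starts at $n$. It is at most $C\ell/\sqrt m$ and has mean at least $c_2\ell/(3\sqrt m)$. Consequently
$$\mathbb P\big(\Lambda_n\ge c_3\ell/\sqrt m\big)\ge c_4 . \tag{20}$$

**Step 5: such an episode occurs.** Call an admissible $n$ *good* if it makes a proposal of type $i$, no earlier proposal covers it, and the event in (20) occurs. These three events are independent. Their probabilities are $\varepsilon$, at least $1/2$, and at least $c_4$.

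Two distinct times are both good with probability at most $\varepsilon^2$. The number $\mathcal N$ of good times thus satisfies $\mathbb E\mathcal N\ge c_1c_4/2$ and $\mathbb E\mathcal N^2\le T+T^2$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal N\ge1)\ge c_5$.

**Step 6: conclusion.** On $\{\mathcal N\ge1\}$, take the first good time $n$. One of its at most two signs accounts for at least half of $\Lambda_n$. The choice of $n$ and of this sign does not depend on the value of any sign. Condition on all other variables.

Changing the chosen sign from $-1$ to $+1$ decreases no first coordinate, and it affects no term outside the episode. It raises the first coordinate of the episode's sum by at least $c_3\ell/(2\sqrt m)$. Note that
$$\varepsilon\ell/\sqrt m\sim\varepsilon^\kappa .$$

With conditional probability at least $1/2$, the increment of $L(\varepsilon)$ over the episode therefore has norm at least $c_6\varepsilon^{\kappa-1/2}\ge c_6$. The episode lasts for a time $\varepsilon\ell\to0$. So with probability at least $c_5/2$, the process $L(\varepsilon)$ moves by at least $c_6$ in a vanishing time. This excludes a continuous limit and proves (b).

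Finally, $J$ is a compact subset of $(0,T)$. The weights $K_\varepsilon$ that multiply the episode's terms in $M_{[T/\varepsilon]}$ are therefore bounded below by a positive constant. The same change of sign raises the first coordinate of $M_{[T/\varepsilon]}$ by at least $2c_7\varepsilon^\kappa$. Hence
$$\mathbb P\big(|M_{[T/\varepsilon]}|\ge c_7\varepsilon^\kappa\big)\ge c_5/2 .$$
Since $\varepsilon=o(\varepsilon^\kappa)$, Lemma 1(a) gives (c). □
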